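# A lower bound for SLAM filters that gain no information along the unobservable directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse covariance matrix of the Invariant EKF for SLAM never increases along the unobservable rotations and translations of the global frame. In this paper we show that this guarantee can be incompatible with reporting both a calibrated and a nearly optimal covariance. We consider planar SLAM with Gaussian noises, on a three-step route where the heading noise is small and the sensor and the robot's first position are much more precise. On this route the exact posterior violates the guarantee by an arbitrarily large factor. For a suitable placement of the landmarks, every calibrated filter that obeys it must report, from the second step on, a heading variance of the order of that of dead reckoning over the route. Yet the heading can be recovered almost exactly with probability 0.99. The filter may use any amount of memory and computation, and any error variable of bounded curvature, provided its estimate stays near dead reckoning until a landmark is seen again. The order of the bound is sharp.

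## 1 Introduction

The inconsistency of EKF-SLAM, exhibited in [2], is usually explained by unobservability. Relative measurements are insensitive to the global frame, but the EKF acquires information about it [3]. Barrau and Bonnabel [1] removed this defect by changing the error variable. Their Theorem 2 states that the covariance $P_n$ of the Invariant EKF (IEKF) satisfies
$$u^TP_n^{-1}u\le u^TP_{n-1}^{-1}u \tag{1}$$
for every infinitesimal rigid motion $u$ of the global frame. They argue that any EKF variant should behave in this way.

One would like to improve this result into a full consistency theorem. A filter would then obey (1), its ellipsoids would contain the true state, and its reported variance would be close to the best possible. We prove that these three requirements conflict, and that the cause is (1) itself.

The example has two landmarks and three steps. The heading noise has variance $q\ll1$. The sensor noise and the translation noise of the first step have standard deviation $\sigma\ll q$. An angle $\varphi\ge6\sqrt q$ describes the geometry. We obtain the following.

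- The covariance of the exact posterior violates (1) by an unbounded factor (Theorem 1).
- A calibrated filter that obeys (1) reports a heading variance at least of order $q^2/\varphi^2$ from time 2 on (Theorem 2). We assume that its error variable has bounded curvature, and that its estimate at time 2 is near dead reckoning. The position of one landmark, and the constant, may depend on the curvature bound.
- This order is attained. Without (1), a calibrated filter can report order $\sigma^2/\varphi^2$ (Proposition 4).

For $\varphi=6\sqrt q$, the lower bound has the same order as dead reckoning, however precise the sensor.

### 1.1 Links and differences with previous literature

Avoiding information gain along unobservable directions has become a design principle. It is enforced through the linearization points in [3], and through the error variable in [1]. Inequality (1) was extended to general systems with symmetries in [4, Proposition 2], and a related invariance of the 3D IEKF was proved in [5]. More recently, [6] gave necessary and sufficient conditions for an error variable to maintain observability, and [7] treated anchored landmarks. These works analyze the linearized model. To our knowledge, none compares the principle with the exact posterior or bounds its cost.

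It is well known that heading uncertainty bends the posterior and defeats linearization [8, 9]. Curvature is also the classical measure of nonlinearity in regression [10]. The new point is that (1) makes the effect of a temporary bend permanent, even for a filter that stores all its data and never linearizes. The proof uses an elementary sublevel set estimate of van der Corput type [11].

### 1.2 Paper's organization

Section 2 defines the problem and the filters. Section 3 presents the route and studies the exact posterior. Section 4 proves the lower bound and its sharpness. Section 5 gives the version of (1) that the exact posterior does satisfy.

## 2 The SLAM problem and the considered filters

### 2.1 The considered SLAM problem

We identify the plane with $\mathbb C$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The state $X_n=(\theta_n,x_n,p_1,\dots,p_K)\in\mathbb R^N$ contains the heading, the position, and the landmarks seen so far. The model is that of [1], with the relative position sensor of its simulations:
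$$\theta_n=\theta_{n-1}+\omega_n+w_n^\omega,\qquad x_n=x_{n-1}+e^{i\theta_{n-1}}(v_n+w_n^v),$$
$$Y_n^j=e^{-i\theta_n}(p_j-x_n)+V_n^j .$$

All noises are independent, centered and Gaussian. A complex noise of variance $s$ has independent $\mathcal N(0,s)$ components. Real or complex, it exceeds $t\sqrt s$ in modulus with probability at most $e^{-t^2/2}$. The sensor noises have variance $\sigma^2$.

Landmarks have a flat prior. Thus a first sighting means that $p_j=x_n+e^{i\theta_n}(Y_n^j-V_n^j)$, and all probabilities are conditional on the first sightings. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2 Filters and error variables

A *filter* is any rule that computes three objects from the data up to time $n$:

- an estimate $\hat X_n$;
- an error variable $X\mapsto\varepsilon_n(X)\in\mathbb R^N$, vanishing at $\hat X_n$ with an invertible differential there;
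- a positive semi-definite matrix $P_n$, the reported covariance of $\varepsilon_n(X_n)$.

The rule may depend on the route and on the noise levels.

A linear change of $\varepsilon_n$, applied also to $P_n$, affects neither (1) nor the normalized error $\varepsilon_n^TP_n^{-1}\varepsilon_n$. We therefore normalize so that $D\varepsilon_n(\hat X_n)=I$. The reported heading variance is then the entry $P_n^{\theta\theta}$.

After normalization, the error used in the body of [1] becomes $X-\hat X$. The group logarithm of its appendix becomes
$$\big(\tilde\theta,\ B(\tilde\theta)^{-1}(x-\hat x),\ B(\tilde\theta)^{-1}(p_j-\hat p_j)_j\big),\qquad \tilde\theta=\theta-\hat\theta,\quad B(\alpha)=\frac{e^{i\alpha}-1}{i\alpha}.$$

**Definition 1 (Calibration).** A filter is *calibrated* at time $n$ if
$$\varepsilon_n(X_n)^TP_n^{-1}\varepsilon_n(X_n)\le2N$$
with probability at least $1/2$. If $P_n$ is singular, the left side is $+\infty$ outside its range.

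This is a weak requirement. By Markov's inequality, it holds whenever the mean NEES, normalized as in [1], is at most 1.

### 2.3 Information along the unobservable directions

The infinitesimal rotation and translations of the frame at $\hat X_n$ are the three columns
$$(1,i\hat x,i\hat p_1,\dots,i\hat p_K),\qquad(0,1,\dots,1),\qquad(0,i,\dots,i)$$
of a real $N\times3$ matrix $U_n$. Define the $3\times3$ *frame covariance* $\Sigma_n$ by
$$a^T\Sigma_na=\min\{\ell^TP_n\ell:\ U_n^T\ell=a\}.$$

We call $\ell$ a *compass* if $U_n^T\ell=(1,0,0)^T$. A compass is a linear functional that ignores translations and has unit response to rotations. The entry $\Sigma_n^{\theta\theta}$ is the least reported variance of a compass.

**Proposition 1.** If $P_n$ is invertible, then $\Sigma_n=(U_n^TP_n^{-1}U_n)^{-1}$. In all cases $P_n^{\theta\theta}\ge\Sigma_n^{\theta\theta}$, and adding $U_nSU_n^T$ to $P_n$ adds $S$ to $\Sigma_n$.

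*Proof.* The minimum is attained at $\ell=P_n^{-1}U_n(U_n^TP_n^{-1}U_n)^{-1}a$, which gives the first claim. The heading coordinate is a compass, which gives the second. Finally, $\ell^TU_nSU_n^T\ell=a^TSa$ on the constraint set. ∎

**Definition 2 (Monotonicity).** A filter is *monotone* if $\Sigma_n\succeq\Sigma_{n-1}$ for all $n$ and all data.

By Proposition 1, for invertible covariances this is exactly (1).

## 3 The exact posterior gains information along unobservable directions

### 3.1 A three-step route

Throughout, the parameters satisfy
$$0<\rho\le1,\qquad0<q\le1/30,\qquad6\sqrt q\le\varphi\le\pi/2,\qquad0<\sigma\le\rho q. \tag{2}$$

- **Time 0.** The pose $(\theta_0,x_0)=(\pi,0)$ is known. The robot sees landmark 1, with $Y_0^1=e^{i\varphi}$.
- **Time 1.** It turns around on the spot, with $\omega_1=-\pi$ and $v_1=0$. The heading noise has variance $q$ and the translation noise has variance $\sigma^2$. It sees landmark 2, with $Y_1^2=\rho$.
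- **Time 2.** It moves away, with $\omega_2=0$ and $v_2=i$. Both odometry noises have variance $q$. It sees nothing.
- **Time 3.** It takes a step with $\omega_3=v_3=0$ and the same noise variances as at time 2. It sees both landmarks.

Dead reckoning has heading variance $3q$ at time 3. Write $w=w_1^\omega$, $V=V_0^1$ and $V'=V_1^2$. The state at time 2 is
$$\theta_2=w+w_2^\omega,\quad x_2=x_1+e^{iw}(i+w_2^v),\quad p_1=-e^{i\varphi}+V,\quad p_2=x_1+e^{iw}(\rho-V'), \tag{3}$$
where $x_1$, $V$ and $V'$ have variance $\sigma^2$. Its dead-reckoning value is $\bar X=(0,i,-e^{i\varphi},\rho)$.

Write a covector as $\ell=(\lambda,\ell_x,\ell_1,\ell_2)\in\mathbb R\times\mathbb C^3$, and let $\hat d=\hat p_2-\hat p_1$. Then $\ell$ is a compass if and only if
$$\ell_1=-\ell_x-\ell_2,\qquad \lambda+\langle\ell_x,i(\hat x-\hat p_1)\rangle+\operatorname{Im}\ell_2\operatorname{Re}\hat d-\operatorname{Re}\ell_2\operatorname{Im}\hat d=1. \tag{4}$$

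### 3.2 Recovering the heading

Landmark 2 lies on an arc about the starting point. Its distance to landmark 1 reveals its position on that arc.

**Proposition 2.** There is an estimator $\check\theta$, based on the data up to time 3, such that $|\check\theta-\theta_3|\le C\sigma/\varphi$ with probability at least $0.99$, and
$$\mathbb E(\check\theta-\theta_3)^2\le C\Big(\frac{\sigma^2}{\varphi^2}+qe^{-\varphi^2/(32q)}\Big). \tag{5}$$

*Proof.* By (3),
$$y:=Y_3^2-Y_3^1=e^{-i\theta_3}(d(w)+\nu),\qquad d(w)=e^{i\varphi}+\rho e^{iw},$$
where $\nu$ is a complex Gaussian noise of variance $5\sigma^2$. We have $|d(w)|^2=1+\rho^2+2\rho\cos(\varphi-w)$. On the interval $I=[-\varphi/2,\varphi/2]$, this gives
$$\frac1{\sqrt2}\le|d|\le2,\qquad |d|'=\frac{\rho\sin(\varphi-w)}{|d|}\ge\frac{\rho\varphi}5 .$$

Let $\check w$ be the point of $I$ where $|d|$ is closest to $|y|$. Then $\rho|\check w-w|$ is at most $5|\nu|/\varphi$ if $w\in I$, and at most $2|w|$ otherwise.

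Choose $\check\theta\in[-\pi,\pi)$ so that $e^{i\check\theta}y$ has the direction of $d(\check w)$. The angle between two vectors $a,b$ is at most $\pi|a-b|/|b|$. Hence the distance between $\check\theta$ and $\theta_3$ on the circle is at most $5(|\nu|+\rho|\check w-w|)$.

If $|\theta_3|\le1$, their distance on the line is at most twice their distance on the circle. Otherwise it is at most $5|\theta_3|$. Thus
$$|\check\theta-\theta_3|\le\frac{70|\nu|}\varphi+20|w|\,\mathbf 1_{|w|>\varphi/2}+5|\theta_3|\,\mathbf 1_{|\theta_3|>1}.$$

Here $w\sim\mathcal N(0,q)$ and $\theta_3\sim\mathcal N(0,3q)$. By (2), the events $|w|>\varphi/2$, $|\theta_3|>1$ and $|\nu|>4\sqrt5\,\sigma$ have total probability below $0.01$. This proves the first claim.

By the Cauchy–Schwarz inequality, the last two terms have second moments at most $Cqe^{-\varphi^2/(16q)}$ and $Cqe^{-1/(12q)}$. Since $\varphi^2/32\le1/12$, (5) follows. ∎

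### 3.3 Failure of monotonicity

The *exact filter* reports the posterior mean and covariance of $X_n$, with $\varepsilon_n=X-\hat X_n$. It is calibrated at all times.

**Theorem 1.** Fix $\rho$ and $\varphi$, and let $q\to0$ under (2). The exact filter satisfies
$$\Sigma_2^{\theta\theta}=(1+o(1))\,\frac{\rho^2q^2/2+3\sigma^2}{\sin^2\varphi},\qquad \mathbb E\,\Sigma_3^{\theta\theta}\le C\Big(\frac{\sigma^2}{\varphi^2}+qe^{-\varphi^2/(32q)}\Big).$$
In particular, for $\sigma=q^2$, the ratio $\Sigma_3^{\theta\theta}/\Sigma_2^{\theta\theta}$ tends to zero in probability.

*Proof.* The second bound follows from Propositions 1 and 2, since the posterior mean minimizes the mean square error.

For the first, condition on $w$ in (3), then separate the odd and even functions of $w$. This gives
$$\begin{aligned}\operatorname{Var}(\ell^TX_2)={}&q(\lambda^2+|\ell_x|^2)+\sigma^2\big(|\ell_1|^2+|\ell_2|^2+|\ell_x+\ell_2|^2\big)\\&+\mathbb E\big[\lambda w+(\rho\operatorname{Im}\ell_2-\operatorname{Re}\ell_x)\sin w\big]^2\\&+(\operatorname{Im}\ell_x+\rho\operatorname{Re}\ell_2)^2\,\frac{(1-e^{-q})^2}2 .\end{aligned} \tag{6}$$

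The posterior mean has $\operatorname{Im}\hat d=\sin\varphi$. By (4), the covector
$$\ell_*=(0,0,1,-1)/\sin\varphi$$
is a compass, and (6) gives
$$\Sigma_2^{\theta\theta}\le\frac{\rho^2q^2/2+3\sigma^2}{\sin^2\varphi}. \tag{7}$$

Conversely, an optimal compass has variance $O(q^2)$ by (7). The first term of (6) forces $\lambda,\ell_x=O(\sqrt q)$. The third term then forces $\operatorname{Im}\ell_2=O(\sqrt q)$. By (4), the optimal compass tends to $\ell_*$. The second and fourth terms of (6) give the matching lower bound. ∎

## 4 A lower bound for monotone filters

Theorem 1 concerns one error variable. Since [1] shows how much that choice matters, we now let the filter choose it.

### 4.1 Admissible filters

**Definition 3.** Let $M\ge1$. A filter is *$M$-admissible* on the route if, at time 2:

1. $|\hat X_2-\bar X|\le M\sqrt q$;
2. on the ball of radius $1/M$ about $\hat X_2$, the map $\varepsilon_2$ is $C^2$ and $\|D^2\varepsilon_2\|\le M$;
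3. on that ball, its second derivative with respect to $p_2$ alone has norm at most $1/(4\rho)$.

No landmark has been seen twice by time 2, so the EKF and the IEKF have $\hat X_2=\bar X$. The error variables of Section 2.2 are affine in $p_2$, so they satisfy condition 3 for every $\rho$.

In general, condition 3 follows from condition 2 when $\rho\le1/(4M)$. Thus every family of error variables with uniformly bounded curvature is covered by a suitable $\rho$, even if it depends on the history and on the noise levels. By compactness, this includes every fixed error variable that is smooth wherever the robot and the landmarks are at distinct places.

### 4.2 Main result

**Proposition 3.** Let $f$ be $C^2$ on a compact interval, and let $\mu>0$. The set $\{|f|\le t\}$ has measure at most $2t/\mu$ if $|f'|\ge\mu$ throughout. It has measure at most $4\sqrt{t/\mu}$ if $|f''|\ge\mu$ throughout.

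*Proof.* The first claim is immediate. For the second, assume $f''\ge\mu$ and split the interval at the minimizer of $f$. Two points $a,b$ on the same side satisfy $|f(a)-f(b)|\ge\mu(a-b)^2/2$. Each side therefore contributes at most $2\sqrt{t/\mu}$. ∎

**Theorem 2.** Assume (2) and $q\le(5000M^2)^{-2}$. Every $M$-admissible filter that is calibrated at time 2 satisfies
$$\Sigma_2^{\theta\theta}\ge\frac c{M^4}\,\frac{\rho^2q^2}{\varphi^2}. \tag{8}$$
If the filter is also monotone, then $P_n^{\theta\theta}$ obeys the same lower bound for all $n\ge2$, whatever the later motion and data. For $\varphi=6\sqrt q$, this bound is $c\rho^2q/(36M^4)$.

*Proof.* The second claim follows from (8), since $P_n^{\theta\theta}\ge\Sigma_n^{\theta\theta}\ge\Sigma_2^{\theta\theta}$.

To prove (8), let $\ell$ be an optimal compass at time 2, and put
$$t=\sqrt{14\,\Sigma_2^{\theta\theta}},\qquad\tau=\frac{t\varphi}{\rho q},\qquad\eta=50M^2\sqrt q\le\frac1{100}.$$
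There are no random data before time 3, so $\ell$ and $\varepsilon_2$ are deterministic. As $N=7$, calibration and the Cauchy–Schwarz inequality give
$$\mathbb P\big(|\ell^T\varepsilon_2(X_2)|\le t\big)\ge1/2. \tag{9}$$
We show that this forces $\tau\ge c/M^2$, which is (8). We may assume $\tau\le1$.

*Step 1: size of the compass.* Let
$$g=\big|(\lambda,\operatorname{Re}\ell_x,\operatorname{Im}\ell_x,\operatorname{Im}\ell_2)\big|,\qquad r=|\operatorname{Re}\ell_2|.$$
Condition 1 gives $|\hat x-\hat p_1|\le3$, $|\hat d|\le3$, and $|\operatorname{Im}\hat d|\le\varphi+2M\sqrt q\le2M\varphi$. Hence (4) implies
$$|\ell|\le\sqrt3\,(g+r),\qquad1\le5g+2M\varphi r. \tag{10}$$

*Step 2: localization.* Outside an event of probability at most $6e^{-9/2}<0.07$,
$$|w|,|w_2^\omega|,|w_2^v|\le3\sqrt q,\qquad|x_1|,|V|,|V'|\le3\sigma.$$
When these bounds hold, the vector $z=(w,\theta_2,\operatorname{Re}x_2,\operatorname{Im}x_2-1)$ lies in the cube $Z=[-9\sqrt q,9\sqrt q]^4$.

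Condition on values of $x_1,V,V'$ within the above bounds. By (3), the conditional density of $z$ is at most $(2\pi q)^{-2}$, and the state is a function $X(z)$. In this function, $w$ moves only $p_2$, and the other three variables move only the pose. Put
$$f(z)=\ell^T\varepsilon_2(X(z)).$$

*Step 3: derivatives of $f$.* On $Z$ we have $|X(z)-\bar X|\le34\sqrt q$. Hence $|X(z)-\hat X_2|\le35M\sqrt q\le1/M$, and condition 2 gives $\|D\varepsilon_2-I\|\le35M^2\sqrt q$.

Moreover, $e^{iw}(\rho-V')=\rho(1+\zeta)$ with $|\zeta|\le12\sqrt q$. So $\partial_wp_2=i\rho(1+\zeta)$ and $\partial_w^2p_2=-\rho(1+\zeta)$.

Write $\pm b$ for a term of modulus at most $b$. The chain rule gives, throughout $Z$,
$$\partial_\theta f=\lambda\pm\eta|\ell|,\qquad\partial_{\operatorname{Re}x}f=\operatorname{Re}\ell_x\pm\eta|\ell|,\qquad\partial_{\operatorname{Im}x}f=\operatorname{Im}\ell_x\pm\eta|\ell|,$$
$$\partial_wf=\rho\big(\operatorname{Im}\ell_2\pm\eta|\ell|\big),\qquad\partial_w^2f=-\rho\big(\operatorname{Re}\ell_2\pm(\eta+0.26)|\ell|\big).$$
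The last formula uses condition 3, which bounds the contribution of $D^2\varepsilon_2$ by $\rho|1+\zeta|^2|\ell|/4$.

*Step 4: the case $g\ge4\eta|\ell|$.* Here $r\le g/(4\eta)$. Since $\varphi\ge6\sqrt q$, (10) gives $g\ge\sqrt q/\varphi$.

One of the four components defining $g$ has modulus at least $g/2$. The corresponding first derivative of $f$ has modulus at least
$$\frac{\rho g}4\ge\frac{\rho\sqrt q}{4\varphi}$$
throughout $Z$. By Proposition 3, every segment of $Z$ in that direction meets $\{|f|\le t\}$ in measure at most $8\tau\sqrt q$.

*Step 5: the case $g<4\eta|\ell|$.* The first inequality of (10) gives $|\ell|\le2r$, hence $g\le8\eta r$. The second then gives
$$1\le(40\eta+2M\varphi)\,r\le336M^2\varphi r.$$
Therefore, throughout $Z$,
$$|\partial_w^2f|\ge0.46\,\rho r\ge\frac\rho{750M^2\varphi}.$$
By Proposition 3, every segment of $Z$ in the $w$ direction meets $\{|f|\le t\}$ in measure at most $110M\sqrt{\tau q}$.

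*Step 6: conclusion.* As $\tau\le1$, the bound of Step 5 covers both cases. Fubini's theorem and (9) give
$$\frac12\le0.07+\frac{(18\sqrt q)^3\cdot110M\sqrt{\tau q}}{(2\pi q)^2}\le0.07+CM\sqrt\tau.$$
Thus $\tau\ge c/M^2$. ∎

**Remark 1.** After time 2, the proof uses only that the heading coordinate is a compass. It therefore also covers filters that are monotone along the rigid motions at other linearization points, as in [3], provided the point used at time 2 satisfies condition 1. If information is allowed to grow by a total factor $\Lambda$, the bound is divided by $\Lambda$.

### 4.3 Sharpness

**Proposition 4.** Under (2), there are two $1$-admissible filters, both calibrated at times $0,\dots,3$, such that:

1. the first is monotone and has $\mathbb E\,P_3^{\theta\theta}\le Cq^2/\varphi^2$;
2. the second has $P_3^{\theta\theta}\le C\sigma^2/\varphi^2$.

*Proof.* The exact filter is $1$-admissible, since its error variable is affine and $|\hat X_2-\bar X|\le q$.

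For the first filter, replace its covariance by
$$P_n+U_n(\Sigma_0+\dots+\Sigma_{n-1})U_n^T.$$
This preserves calibration. By Proposition 1, the new frame covariance is $\Sigma_0+\dots+\Sigma_n$, so the filter is monotone.

The initial pose is known, so $\Sigma_0=0$. The compass $\ell_*$ involves only the landmarks, so (7) also holds at time 1. The claim follows from (5), (7), $\sigma\le q$, and $qe^{-\varphi^2/(32q)}\le32q^2/\varphi^2$.

For the second filter, use the exact filter up to time 2. At time 3, estimate the heading by $\check\theta$, and the other six coordinates by dead reckoning, whose mean square error is at most $Cq$. Report $P_3=C\operatorname{diag}(\sigma^2/\varphi^2,qI_6)$. For large $C$, Proposition 2 and Markov's inequality give calibration. ∎

For fixed $\rho$ and $M$, the best order under monotonicity is therefore $q^2/\varphi^2$. Monotonicity costs a factor of order at least $(q/\sigma)^2$ in reported heading variance.

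### 4.4 Interpretation and discussion

At time 2, the posterior is concentrated near a curved surface that crosses the unobservable directions. An ellipsoid containing it must be thick enough to contain the bend. At time 3, the robot learns where it is on the surface, and the bend ceases to be a source of uncertainty. Inequality (1) forbids removing the thickness.

The IEKF obeys (1) and is overconfident here. In its linear model the arc is replaced by its tangent, so $\ell_*$ has variance $3\sigma^2/\sin^2\varphi$. By Theorem 2, it is not calibrated when $q$ and $\sigma/(\rho q)$ are small enough.

The constants in Theorem 2 are crude, and Theorem 1 gives a better idea of the size of the effect. Take landmarks 10 m away, $\varphi=\pi/2$, a sensor accurate to 1 cm, and a heading noise of 0.1 rad. The leading term of Theorem 1 is then about 18 times the variance that the IEKF assigns to $\ell_*$.

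Some curvature condition is necessary. Polar coordinates for $p_2$ about the starting point have curvature of order $1/\rho$. They straighten the arc, and give $\ell_*^T\varepsilon_2$ a second moment of order $\sigma^2/\varphi^2$.

The loss can also accumulate over time. Repeat the route in $m$ consecutive stages, with two new landmarks in each. Call a filter *additive* if each stage increases its reported heading variance by the value $P_3^{\theta\theta}$ that it would report on that stage's data from a known initial pose.

The IEKF that drops the landmarks of each finished stage is additive, for any tuning of its noise covariances. Indeed, it is insensitive to the choice of global frame, and a term $USU^T$ in its covariance is carried along without affecting its gains (compare [5]).

**Corollary 1.** Fix $M$ and $\rho$. Take $q$ small enough, $\sigma=q^2$ and $\varphi=8\sqrt{q\log(1/q)}$. Consider an additive filter that, on a single stage, is $M$-admissible, monotone, and calibrated at time 2. After $m$ stages it reports a heading variance of at least
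$$\frac{c\rho^2}{M^4}\,\frac{mq}{\log(1/q)}.$$
Dead reckoning has variance $3mq$, and the optimal mean square error is at most $Cmq^3$.

*Proof.* Sum the bound of Theorem 2 over the stages. For the last claim, estimate each stage's heading increment by its posterior mean. The errors are centered and independent, and each has variance at most $Cq^3$ by (5). ∎

## 5 Consistency and Fisher information

In [1], inequality (1) is motivated by the equality of $P^{-1}$ and the Fisher information in the linear Gaussian case. The statement about Fisher information survives in the nonlinear problem, in conditional mean. This is an instance of the standard data processing inequality [12], and we include the proof.

Fix the set of landmarks, and let $D$ be differentiation along an infinitesimal rigid motion of the frame. A law $\mu$ has *score* $s\in L^2(\mu)$ if
$$\int Dg\,d\mu=-\int gs\,d\mu$$
for all smooth compactly supported $g$. Its Fisher information along $D$ is $J=\int s^2d\mu$.

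**Proposition 5.** If the posterior at time $n-1$ has a score, so does the posterior at time $n$, almost surely. Moreover,
$$\mathbb E[J_n\mid Y_0,\dots,Y_{n-1}]\le J_{n-1}.$$

*Proof.* Work conditionally on the past data. For each value of the odometry noise, propagation is a diffeomorphism that commutes with rigid motions of the frame. Hence
$$\mathbb E[Dg(X_n)]=-\mathbb E[g(X_n)s(X_{n-1})].$$
The predicted law therefore has score $s'=\mathbb E[s(X_{n-1})\mid X_n]$, and $\mathbb E\,s'^2\le J_{n-1}$.

The likelihood $L$ of $Y_n$ is smooth and satisfies $DL=0$. Testing against $gL$ shows that the updated law has the same score $s'$. Thus $J_n=\mathbb E[s'(X_n)^2\mid Y_0,\dots,Y_n]$, and averaging over $Y_n$ concludes the proof. ∎

The gain in Theorem 1 thus does not contradict unobservability. The information was already present at time 2, in a form that a covariance matrix could not express.

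## 6 Conclusion

The information inequality of [1] cannot be completed by guarantees of calibration and near-optimal reported variance on all routes, for any error variable of bounded curvature. On a three-step route with a precise sensor, it holds a calibrated admissible filter to the order of dead reckoning, although the heading can be recovered almost exactly.

This is a worst-case result. It uses a first view containing a single landmark and a turn with little translation noise, and it does not contradict the simulations of [1]. It concerns the covariance reported for the current pose and the landmarks. A filter that keeps past poses and imposes (1) only on that larger state is not subject to the monotonicity assumed here.
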